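# When Insertions and Deletions Are Free: The Critical Rate for Reconstructing Random Strings from Noisy Traces

Claude

*Autonomous unpublished manuscript*

**Abstract**—A uniformly random $n$-bit string is sent repeatedly over a channel that flips bits with a fixed probability $p\in(0,1/2)$ and inserts and deletes bits with probability $q=o(1)$. Both probabilities are known. Kannan and McGregor showed that $O(\log n)$ traces suffice for exact reconstruction when $q=O(1/\log^2 n)$, and Viswanathan and Swaminathan extended this to $q=O(1/\log n)$. We find the exact rate at which insertions and deletions begin to cost traces. For every such $p$ we give an explicit constant $c^*(p)\in(0,1)$. If $q\le c^*(p)/\log_2 n$, a polynomial-time algorithm needs only $1+o(1)$ times as many traces as are needed for bit flips alone. If $q\ge c/\log_2 n$ with $c>c^*(p)$, every algorithm needs more by a factor bounded away from 1. For $q=c/\log_2 n$ with $c\le 3/4$, we also find the optimal leading constant above the critical rate, where it does not depend on $p$.

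## I. INTRODUCTION

Let $t$ be a uniformly random binary string of length $n$. We observe $m$ independent traces of $t$, in which bits are inserted with probability $q$, deleted with probability $q$, and flipped with a fixed probability $0<p<1/2$. Put
$$\rho=2\sqrt{p(1-p)},\qquad I=\ln(1/\rho),\qquad L=\log_2 n .$$
If $q=0$, the traces are aligned, majority voting is optimal, and the number of traces required is $(1+o(1))(\ln n)/I$. How large can $q$ be before this number goes up?

The following is known about reconstruction from logarithmically many traces. It builds on the work of Batu et al. [1] for deletions alone.

*Theorem 1.1 ([6], [10]):* For constant $p<1/2$, almost every string can be reconstructed with high probability from $O(\log n)$ traces if $q=O(1/\log^2 n)$ [6], and even if $q=O(1/\log n)$ [10].

Much of the later work concerns constant rates. There $\exp(O(\log^{1/3}n))$ traces suffice for a random string [5], and more than $O(\log n)$ are necessary [7], [4], [3]. For arbitrary strings and a constant deletion rate, the number of traces is quasipolynomially bounded [2] and superpolynomial [8]. To our knowledge, no earlier result gives the optimal leading constant in the setting of Theorem 1.1, or decides whether majority voting can be matched there.

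Let $\pi_\lambda$ be the law of the difference of two independent Poisson variables of mean $\lambda$, and define
$$B(\lambda)=\sum_{k\in\mathbb Z}\sqrt{\pi_\lambda(k)\pi_\lambda(k+1)},\qquad \sigma(\rho)=\sup_{\lambda>0}\frac{\ln (B(\lambda)/\rho)}{\lambda},$$
$$c^*(p)=\frac{I}{\max\{1/\rho-1,\ \sigma(\rho)\}},\qquad \kappa(c)=\sup_{\lambda>0}\frac{1-\lambda/c}{\ln(1/B(\lambda))}.$$
We prove three results, each for every fixed $p\in(0,1/2)$.

1. If $q\le c^*(p)/L$, then $(1+o(1))(\ln n)/I$ traces are necessary and sufficient (Theorems 3.1 and 4.1). This covers the whole range of $q$ treated in [6].
2. If $q\to0$ and $q\ge c/L$ for a constant $c>c^*(p)$, then for some $\epsilon_0>0$ even $(1+\epsilon_0)(\ln n)/I$ traces fail with probability tending to 1 (Theorem 3.1).
3. If $q=c/L$ for a constant $0<c\le3/4$, then $(1+o(1))\max\{1/I,\kappa(c)\}\ln n$ traces are necessary and sufficient (Theorem 5.1). In this range the flips and the insertions and deletions each have a price, and only the larger is paid.

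The two terms in $c^*$ come from two kinds of hard substring. The term $\sigma$ measures the difficulty of finding the length of a long run, and it dominates for small $p$. The term $1/\rho-1$ measures the difficulty of placing the boundary between two long runs. It dominates for $p$ near $1/2$, where $c^*=\rho\ln(1/\rho)/(1-\rho)$. Numerically, the change occurs near $p=0.15$, and $c^*\approx0.09,\ 0.55,\ 0.93$ at $p=0.01,\ 0.1,\ 0.25$. Most of the work lies in showing that no other substring becomes an obstacle at a lower rate.

Several ingredients are borrowed. Two adjacent runs were used as a hard instance in [1]. Lower bounds from the many occurrences of a hard pair inside a random string are due to [7]. Alignment by anchors appears in [6]. Recovering one bit at a time, by coarse alignment, fine alignment and pairwise comparison of candidates, follows [9], [5].

Two new steps give the exact constant. First, only $n^{o(1)}$ words can lie between consecutive anchors, so a union bound over them loses nothing in the exponent. Second, Lemma 4.1 bounds the information lost to an unknown shift between two anchors, for every pair of words.

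**Note:** We need $p>0$. Without flips, a 1 inserted into a run of 0's is visible, and our lower bound does not apply as stated.

## II. PROBLEM AND DEFINITIONS

The channel is that of [6]. It treats the bits of $t$ independently. Before each bit it outputs $j$ uniform bits, with probability $(1-q)q^j$ for $j\ge0$. It then deletes the bit with probability $q$. Otherwise it outputs a *noisy copy*, that is, the bit flipped with probability $p$. An *indel* is an inserted or deleted bit.

Algorithms know $n$, $p$ and $q$. Success probabilities are taken over both $t$ and the channel. Implicit constants may depend on $p$. We write
$$\delta=1-2p,\qquad h=1-\rho,\qquad u=h/\rho,\qquad s=\max\{u,\sigma(\rho)\}.$$
Thus $\delta^2=h(1+\rho)$ and $c^*=I/s$.

*Definition 2.1:* The *affinity* (Bhattacharyya coefficient) of two measures is $A(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$.

We use three standard facts. Processing an observation cannot decrease the affinity. For probability laws at total variation distance $\mathrm{TV}$,
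$$1-\mathrm{TV}\le A\le\sqrt{1-\mathrm{TV}^2}.\tag{1}$$
For every positive function $f$, the AM–GM inequality gives
$$A(P,Q)\le\tfrac12\sum_\omega\big(P(\omega)f(\omega)+Q(\omega)/f(\omega)\big).\tag{2}$$

We have $\pi_\lambda(k)=e^{-2\lambda}b_{|k|}(\lambda)$, where $b_k(\lambda)=\sum_{j\ge0}\lambda^{2j+k}/(j!\,(j+k)!)$. The function $B$ is continuous, with $B(0)=0$ and $B<1$. Hence $\sigma$ is finite, $0<\kappa(c)<\infty$, and
$$0<c^*\le I/(e^I-1)<1.$$

*Lemma 2.1:*

1. The affinity between $\pi_\lambda$ and any nonzero integer shift of it is at most $B(\lambda)$.
2. $B(\lambda)\to1$ as $\lambda\to\infty$.
3. $\sigma(\rho)\ge(2.76-2.6\rho)u$ if $\rho\le1/2$, and $\sigma(\rho)\ge u$ if $\rho\le0.6$.

*Proof:* The law $\pi_\lambda$ is a convolution of log-concave sequences, so it is unimodal. Thus $\sqrt{\pi_\lambda}$ is a positive combination of indicators of nested intervals. For nested intervals $J,J'$, the size of $J\cap(J'+k)$ does not increase as $k$ moves away from 0. This gives part 1. Unimodality and (1) give $1-B(\lambda)\le\max_k\pi_\lambda(k)\to0$, which is part 2.

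For part 3, keep the first term of each $b_k$ and use $k+1\le2^k$:
$$B(\lambda)\ge2e^{-2\lambda}\sqrt\lambda\sum_{k\ge0}\frac{\lambda^k}{k!\sqrt{k+1}}\ge2\sqrt\lambda\,e^{-1.3\lambda}.$$
Taking $\lambda=\rho^2$ gives $\sigma\ge0.69/\rho^2-1.3$. For $\rho\le1/2$ it follows that
$$\sigma/u\ge\frac{0.69}{\rho h}-\frac{1.3\rho}{h}\ge2.76-2.6\rho>1.$$
Taking $\lambda=1/4$ gives $\sigma-u\ge4\ln(1/\rho)-0.3-1/\rho$. This expression decreases on $[0.5,0.6]$ and is positive at $0.6$. ∎

## III. HARD SUBSTRINGS OF ALMOST ALL STRINGS

Throughout this section $q\to0$. We find pairs of words that occur often in $t$ and are hard to tell apart. Let $P_a$ denote the law of the channel output on a word $a$.

*Definition 3.1:* Let $a,a'$ be words depending on $n$, neither a prefix of the other. They are *$\beta$-confusable* if there exist:

- positive measures $P,Q$ on a finite set $F$, all independent of $n$, such that $A(P,Q)=\beta$ and an involution of $F$ exchanges $P$ with $Q$;
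- Markov kernels $K=K_n$ from $F$ to strings such that $\sum_y(KP(y)-P_a(y))_+\to0$ and $\sum_y(KQ(y)-P_{a'}(y))_+\to0$.

*Lemma 3.1 (Confusable words prevent reconstruction):* Let $a,a'$ be $\beta$-confusable words of length at most $(\xi+o(1))L$. If $m\le\mu\ln n$ and $\xi+\mu\ln(1/\beta)<1$, then every algorithm succeeds with probability $o(1)$.

*Proof:* We may take $m=\lfloor\mu\ln n\rfloor$. We first bound the overlap $\nu=\sum\min(P_a^{\otimes m},P_{a'}^{\otimes m})$. Put
$$K'(\omega,y)=K(\omega,y)\min\Big\{1,\frac{P_a(y)}{KP(y)},\frac{P_{a'}(y)}{KQ(y)}\Big\}.$$
Then $K'P\le P_a$ and $K'Q\le P_{a'}$. Also $K(\omega,y)$ is at most both $KP(y)/P(\omega)$ and $KQ(y)/Q(\omega)$, so each $K'(\omega,\cdot)$ has mass $1-o(1)$. Therefore
$$\nu\ge e^{-o(m)}\sum_{F^m}\min(P^{\otimes m},Q^{\otimes m})=e^{-o(m)}\beta^m\,\mathbb E\,e^{-|X_1+\dots+X_m|/2},$$
where the $X_j$ are independent copies of $\ln(P/Q)$ under the law $\sqrt{PQ}/\beta$. They are bounded, and the involution shows that they have mean zero. By Jensen's inequality the expectation is at least $e^{-O(\sqrt m)}$. Hence $\nu\ge n^{-\mu\ln(1/\beta)-o(1)}$.

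Let $v=\max(|a|,|a'|)$. Consider the complete prefix code consisting of $a$, $a'$ and all $v$-bit words that begin with neither. Parse $t$ into codewords and a final remainder. Independently call each codeword equal to $a$ or $a'$ *hidden* with probability $\nu$. We can generate the traces so that the $m$ outputs of a hidden codeword have law $\min(P_a^{\otimes m},P_{a'}^{\otimes m})/\nu$, whichever of the two words it is.

The first $\lfloor n/v\rfloor$ codewords are independent. Each is a hidden $a$ with probability at least $2^{-v}\nu$, and likewise for $a'$. Since $(n/v)2^{-v}\nu\to\infty$, the total numbers $k$ and $k'$ of hidden codewords of the two kinds tend to infinity in probability.

Now reveal the remainder, the sequence of codewords with the hidden ones blanked out, all outputs of every piece, and $k$ and $k'$. This information determines the traces. Permuting the hidden codewords gives another string of length $n$ with the same posterior probability. So no guess is correct with conditional probability above $1/\binom{k+k'}{k}$. ∎

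*Lemma 3.2 (Three confusable pairs):* Fix $\lambda>0$, and assume $q>0$ in parts 2 and 3.

1. The words $0$ and $1$ are $\rho$-confusable.
2. For $k=\lceil\lambda/q\rceil$, the words $0^k1$ and $0^{k+1}1$ are $\beta$-confusable with $\beta$ arbitrarily close to $B(\lambda)$.
3. For $k=\lceil\lambda/(2q)\rceil$, the words $0^k01^k$ and $0^k11^k$ are $\beta$-confusable with $\beta=e^{-2\lambda}(\rho+\lambda(1+\rho))$.

*Proof:* Part 1 holds because a single bit suffers an indel with probability $o(1)$.

For the other parts, consider a run of $k$ equal bits. Its numbers $j$ of insertions and $j'$ of deletions are asymptotically independent Poisson variables of mean $\lim qk$. We claim that, given fixed $j$ and $j'$, the output is within $o(1)$ in total variation of $k+j-j'$ independent noisy copies of the bit.

Indeed, the insertion sites form a uniform multiset, so the output positions of the inserted bits are within $o(1)$ of a uniform $j$-set. If they are exactly uniform, the output is exchangeable, and only its number of 1's matters. Replacing $j$ noisy copies by uniform bits changes the law of this number by $O(j/\sqrt k)$, since $0<p<1$. This proves the claim.

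For part 2, take $F=\{-J,\dots,J+1\}$ with $J$ a large constant, $P(j)=\pi_\lambda(j)$ and $Q(j)=\pi_\lambda(j-1)$. The involution is $j\mapsto1-j$. The kernel outputs $k+j$ noisy 0's followed by a noisy 1.

For part 3, let $b$ be the middle bit, and retain only transmissions with at most one indel.

- With limiting probability $e^{-2\lambda}$ there is no indel. The output can then be generated from one noisy copy of $b$, whose two possible laws have affinity $\rho$.
- A single insertion and a single deletion each have limiting probability $\lambda e^{-2\lambda}$, and fall on either side of $b$ with equal probability. By the claim, the output is close to a block of noisy 0's, two further bits, and a block of noisy 1's. The block lengths depend only on the kind of indel. The two bits are a noisy copy of $(b,1)$ or of $(0,b)$, with equal probability.

For $b=0$ the two bits are a noisy 0 and an independent uniform bit. For $b=1$ they are a uniform bit and an independent noisy 1. These laws have affinity $(\sqrt{p/2}+\sqrt{(1-p)/2})^2=(1+\rho)/2$.

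Let $F$ record the change in length together with the one or two informative bits. The involution reverses and complements these bits. Adding the three contributions gives $\beta$. ∎

These lemmas yield the lower bound.

*Theorem 3.1:* Fix $p\in(0,1/2)$, $\epsilon\in(0,1)$ and $c>0$, and let $q\to0$. Every algorithm reconstructs a uniformly random $t$ with probability $o(1)$ in each of the following cases:

1. $m\le(1-\epsilon)(\ln n)/I$;
2. $q\ge c/L$ and $m\le(1-\epsilon)\kappa(c)\ln n$;
3. $q\ge c/L$, $c>c^*(p)$ and $m\le(1+\epsilon_0)(\ln n)/I$, for a suitable $\epsilon_0=\epsilon_0(p,c)>0$.

*Proof:* Apply Lemma 3.1. Case 1 uses the first pair, with $\xi=0$. The other two pairs have $\xi=\lambda/c$. Case 2 uses the second pair, with $\lambda$ nearly attaining $\kappa(c)$.

In case 3 we have $I/c<s$. If $I/c<\sigma$, the second pair satisfies $\ln(\beta/\rho)>\lambda I/c$ for some $\lambda$. Otherwise $I/c<u$. The third pair has $\ln(\beta/\rho)=u\lambda+O(\lambda^2)$, so it satisfies the same inequality for small $\lambda$. In either case $\lambda/c+\ln(1/\beta)/I<1$, and the strict inequality leaves room for $\epsilon_0$. ∎

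By Lemma 2.1, $\kappa(c)\to\infty$ as $c\to\infty$. So $O(\log n)$ traces do not suffice at any vanishing rate $q=\omega(1/\log n)$.

## IV. RECONSTRUCTION UP TO THE CRITICAL RATE

We begin with an idealized experiment. A disputed bit lies between two places that have been located exactly in a trace. The total drift between these places is known, but the part of it that falls before the bit is not.

Let $x,x'\in\{\pm1\}^{\mathbb Z}$ agree at all negative indices and differ at 0. If they differ elsewhere, let $d>0$ be any such index. Otherwise put $d=1$. Let $S\sim\pi_{\lambda_1}$ and $S'\sim\pi_{\lambda_2}$ be independent, and put $N=S+S'$ and $\lambda=\lambda_1+\lambda_2$. Given $S$ and $S'$, the $Y_j$ are independent noisy copies of $x_{j-S}$ under one hypothesis, and of $x'_{j-S}$ under the other.

*Lemma 4.1 (The cost of an unknown shift):* If $\lambda\le1$, the affinity $A$ of the two laws of $(N,Y_{-1},Y_0,Y_1,Y_d)$ satisfies
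$$A\le\min\Big\{\rho e^{s\lambda},\ \sqrt{1-\delta^2/121}\Big\}.$$

*Proof:* For $k=0,1$ define
$$g_k=e^{2\lambda}\Pr[|N|=k,\ S\in\{0,N\}],\qquad e_k=e^{2\lambda}\Pr[|N|=k,\ S\notin\{0,N\}].$$
Then $g_0=b_0(\lambda_1)b_0(\lambda_2)$ and $g_1=2b_1(\lambda_1)b_0(\lambda_2)+2b_0(\lambda_1)b_1(\lambda_2)$. Expanding and using $\lambda_1\lambda_2\le\lambda^2/4$ gives
$$g_0\ge1+\lambda^2/2,\qquad g_1\ge2\lambda+3\lambda^3/4.$$
Since $b_0(1)<2.28$ and $b_1(1)<1.6$, we also have
$$g_0+e_0=b_0(\lambda)\le1+\lambda^2+0.28\lambda^4,\qquad g_1+e_1=2b_1(\lambda)\le2\lambda+\lambda^3+0.2\lambda^5.$$
Hence
$$e_0\le\lambda^2/2+0.28\lambda^4,\qquad e_1\le\lambda^3/4+0.2\lambda^5.$$

The two probabilities of the event $\{N=0,\ Y_0=x_0\}$ differ by at least $\delta e^{-2\lambda}(g_0-e_0)\ge\delta/11$. By (1), this proves the second bound.

For the first bound, put $G=e^{2\lambda}(1-A)/h$ and $T=e^{2\lambda}(1-\rho e^{s\lambda})/h$. We must show that $G\ge T$. Since $s\ge u$,
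$$T\le(1-\lambda)e^{2\lambda}-e^{2\lambda}\sum_{k\ge2}\frac{u^{k-1}\lambda^k}{k!}-\Big(\frac su-1\Big)\lambda.$$
Every Taylor coefficient of degree at least 2 on the right is nonpositive. Discarding some negative terms gives
$$T\le1+\Big(2-\frac su\Big)\lambda-\frac u2\lambda^2-\Big(\frac23+u+\frac{u^2}6\Big)\lambda^3-\Big(\frac23+u+\frac{u^2}3+\frac{u^3}{24}\Big)\lambda^4-\Big(\frac25+\frac{2u}3\Big)\lambda^5.\tag{3}$$

The law of $N$ is the same under both hypotheses. So $1-A$ is a sum of nonnegative contributions, one for each value of $N$, and we may ignore $|N|\ge2$. Define $\theta$ by $\tanh\theta=\delta$, and let $\chi=\cosh(\theta/2)$. Then
$$\cosh\theta=1/\rho,\qquad\chi^2=\frac{1+\rho}{2\rho},\qquad\delta\tanh(\theta/2)=h.$$
Consequently, if $Y$ is a noisy copy of a fixed bit, the two expectations $\mathbb E e^{\pm\theta Y/2}$ are $\rho\chi$ and $(1+h)\chi$ in some order. Their average is $\chi$.

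When using (2), we call $\frac12(\mathbb E_xf+\mathbb E_{x'}f^{-1})$, conditioned on $S$ and $S'$, the *value* of $f$.

*Case 1: $x$ and $x'$ differ only at 0.* Use $f=\exp(-\theta x_0(Y_0+Y_N)/2)$ for $|N|\le1$. If $N=S=0$, the value is $\rho$. If $|N|=1$ and $S\in\{0,N\}$, one coordinate reads the disputed bit and the other reads a common bit. The value is then $\rho\chi^2=1-h/2$. In the remaining cases only common bits are read, and the value is at most $\cosh\theta=1+h(1+u)$. Thus
$$\begin{aligned}G&\ge g_0+g_1/2-(1+u)(e_0+e_1)\\&\ge1+\lambda-\frac u2\lambda^2+\Big(\frac18-\frac u4\Big)\lambda^3-(1+u)(0.28\lambda^4+0.2\lambda^5).\end{aligned}$$
This dominates (3) term by term.

*Case 2: $x$ and $x'$ also differ at $d$.* On $N=0$, use $f=\exp(-\theta(x_0Y_0+x_dY_d)/2)$.

- If $S=0$, the value is $\rho^2\chi^2=1-h(1+\rho/2)$.
- If $S>0$, then $Y_0$ reads a common bit, and the value is at most $(1+h)\chi^2$.
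- If $S<0$, the value is at most $(1+h)^2\chi^2$.

Given $N=0$, the last two events are equally likely. The average of their bounds is $1+h\tau$, where
$$\tau=\frac{6+3\rho-\rho^2}{4\rho}\le2(1+u).$$
So $N=0$ contributes at least $(1+\rho/2)g_0-\tau e_0$ to $G$.

On $|N|=1$, keep only the bit $Y_j$ with $j=\min(0,N)$, and forget the sign of $N$. This bit reads index 0 if $S=j$, and a common bit if $S>j$. By the symmetry $(S,S')\mapsto(-S,-S')$, the events $S=j$ and $S<j$ have scaled masses $g_1/2$ and $e_1/2$. Hence the scaled masses of $\{|N|=1,\ Y_j=x_0\}$ under the two hypotheses differ by at least $\delta(g_1-e_1)/2$. By (1), for $\lambda>0$ the contribution to $G$ is at least
$$\frac{\delta^2(g_1-e_1)^2}{8h(g_1+e_1)}\ge\frac{(1+\rho)\lambda}{4}\cdot\frac{(1+\lambda^2/4-0.1\lambda^4)^2}{1+\lambda^2/2+0.1\lambda^4}\ge\frac{(1+\rho)\lambda}{4}-0.15\lambda^5.$$
The last bound also holds trivially for $\lambda=0$.

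Add the two contributions, subtract (3), drop the nonnegative $\lambda^5$ term, and substitute $\lambda=\rho y$. This gives
$$\frac{G-T}{\rho}\ge\frac12-\alpha y-\Big(\frac14+\frac{3h\rho}8\Big)y^2+\frac{1+4\rho-\rho^2}{6}\,y^3+\alpha'y^4,\tag{4}$$
where
$$\alpha=\frac{7-\rho}4-\frac su,\qquad\alpha'=\frac{0.1+0.44u+u^2/3+u^3/24}{(1+u)^3}.$$
We always have $\frac14+\frac{3h\rho}8\le0.35$ and $y^4\ge2y^2-1$.

Suppose $\rho\ge1/2$. Then $\alpha\le5/8$, the cubic coefficient is at least $0.45$, and $\alpha'\ge0.1$ because $u\le1$. Using $y^3\ge2y^2-y$, the right side of (4) is at least
$$0.4-1.075y+0.75y^2.$$

Suppose $\rho\le1/2$. Lemma 2.1 gives $\alpha\le2.35\rho-1.01\le0.2$. The cubic coefficient is at least $1/6$, and $\alpha'\ge1/24$. Using $y^3\ge3y^2-9y/4$, the right side of (4) is at least
$$0.45-0.575y+0.23y^2.$$

Both quadratics have negative discriminant, so $G\ge T$. ∎

We now reduce reconstruction to this experiment. Assume $q\le c^*/L$, and set
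$$\ell=\lceil\sqrt L\rceil,\qquad\Delta=\ell^{3/4},\qquad D=\lceil\log_2L\rceil,\qquad W=\lceil CL\rceil,$$
where $C=C(p)\ge3$ is a large constant.

To avoid end effects, the algorithm attaches $W$ fresh uniform bits to each end of $t$ and simulates the channel on them. The padded string, still called $t$, is uniform. Below, $i$ ranges over the $n$ original positions.

For a given trace, let $\phi(j)$ be the position that the copy of $t_j$ has, or would have had if it were not deleted. The variables $\phi(j+1)-\phi(j)-1$ are independent, and each has law within $O(q^2)$ of $\pi_q$ in total variation. By Markov's inequality, a fixed interval of length $O(L)$ contains at most $D$ indels with probability $1-O(1/D)$.

*Lemma 4.2 (Coarse alignment):* There is a rule that sees only $t[i-W,i-1]$ and one trace, with the following property for a $1-o(1)$ fraction of strings $t$. For each $i$, the rule returns $\phi(i)$ to within $2D$ with probability $1-O(1/D)$. We call these strings *typical*.

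*Proof:* A *placement* is a strictly increasing map from all but at most $D$ indices of $[i-W,i-1]$ into the trace, whose image skips at most $D$ positions between its endpoints. It *matches* if at most $(1/2-\delta/4)W$ of the paired bits disagree. The rule finds a matching placement and returns the position just after its image.

With probability $1-O(1/D)$, the interval $[i-W,i]$ contains at most $D$ indels and the true placement matches. On this event, any placement that sends some bit to its own copy gives an answer within $2D$ of $\phi(i)$.

Call the other placements *false*. Fix the locations of all indels and flips, and let $t$ and the inserted bits be random. A false placement compares each $t_j$ in its domain with an inserted bit or with a copy of some $t_{j'}$. The map $j\mapsto j'$ is strictly increasing and has no fixed point, so the comparisons form disjoint paths. Their outcomes are therefore independent fair bits. By Hoeffding's inequality, the placement matches with probability at most $n^{-7}$ when $C$ is large.

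A trace $r$ has at most $|r|(W+D+1)^{2D}=|r|n^{o(1)}$ placements, and $\mathbb E|r|=O(n)$. So a false match exists with probability at most $n^{-5}$. By Markov's inequality and a union bound, for all but an $n^{-3}$ fraction of strings $t$, its conditional probability is at most $1/n$ for every $i$. ∎

*Definition 4.1:* A word $w$ of length $\ell$ is an *anchor* if, for each $1\le k\le6D$, at least $\Delta$ indices $j$ satisfy $w_j\ne w_{j+k}$. The string $t$ has a *near-copy* of $w$ at $j$ if $t[j,j+\ell-1]$ is within Hamming distance $\Delta/3$ of $w$.

A word that fails this condition at shift $k$ is determined by its first $k$ bits and fewer than $\Delta$ indices. Hence the number of non-anchors is at most
$$6D\,2^{6D}(\ell+1)^\Delta=2^{o(\ell)}.\tag{5}$$
From now on a *window* is a substring of length $\ell$.

*Lemma 4.3 (Fine alignment):* Fix $t$, an index $j$ and an anchor $w$. With probability $1-O(1/D)$, no indel occurs within $2\ell$ of $j$ and the following hold.

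1. Suppose $t$ has a near-copy of $w$ at $j$. Given any estimate within $3D$ of $\phi(j)$, the trace window closest to $w$ among those starting within $3D$ of the estimate starts exactly at $\phi(j)$.
2. If $t$ has an exact copy of $w$ at $j$, the trace window at $\phi(j)$ is within distance $p\ell+\delta\Delta/5$ of $w$. If $t$ has no near-copy starting within $2D$ of $j$, no trace window starting within $2D$ of $\phi(j)$ is that close.

*Proof:* An indel occurs within $2\ell$ of $j$ with probability $O(q\ell)$. Suppose none does. For $|k|\le6D$, let $H_k$ be the distance from $w$ to the window of $t$ at $j+k$. The distance from $w$ to the trace window at $\phi(j)+k$ has mean $p\ell+\delta H_k$ and variance at most $\ell$. By Chebyshev's inequality, all these distances are within $\delta\Delta/10$ of their means, except with probability $O(D/\sqrt\ell)$. Part 2 follows.

Since $w$ is an anchor, $H_0+H_k\ge\Delta$ for $0<|k|\le6D$. So $H_0\le\Delta/3$ forces $H_k\ge2\Delta/3$, which gives part 1. ∎

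The algorithm recovers $t$ from left to right. Suppose all bits before $t_i$ are known. Let $v_0$ be the least positive multiple of $\ell$ such that the window of $t$ at $i-v_0$ is an anchor.

*Definition 4.2:* Let $v\le2L$ be a positive multiple of $\ell$. A *continuation of span $v$* is a word $z_0\dots z_{v+2\ell-1}$ whose first anchor, among the windows at $\ell,2\ell,\dots$, is the one at $v$. It is *true* if it equals $t[i,i+v+2\ell-1]$.

The bound (5) has three consequences.

- (F1) There are $n^{o(1)}$ continuations.
- (F2) With probability at least $1-n^{-2+o(1)}$, we have $v_0\le2L$ and a true continuation exists.
- (F3) The probability that $v_0$ takes a given value at most $2L$, and that a given continuation of span at least $v$ is true, is at most $2^{-v_0-v}n^{o(1)}$.

Fix $\gamma=\gamma(p)>0$ such that $\rho^\gamma$ is at least both $\sqrt{1-\delta^2/121}$ and $\max_{\lambda\le1}B(\lambda)$.

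*Lemma 4.4 (Comparing two continuations):* Suppose $v_0\le2L$. Let $z,z'$ be continuations with different first bits, let $v$ be the smaller of their spans, and suppose that $\lambda=q(v_0+v)\le1$. There is a test, using only the known prefix and the $m$ traces, that selects $z$ or $z'$. For every typical $t$ for which one of them is true, it errs with probability at most
$$\big(\min\{\rho e^{s\lambda},\rho^\gamma\}+o(1)\big)^m.$$
The $o(1)$ term is uniform in $i$, $t$, $z$ and $z'$.

*Proof:* Let $z$ have span $v$, and let $w$ be its anchor at $v$. We extract one observation from each trace. All assertions about a trace below hold together with probability $1-O(1/D)$.

Lemma 4.2 gives $\phi(i)$ to within $2D$. Subtracting $v_0$ gives $\phi(i-v_0)$ to within $3D$, and Lemma 4.3 then gives it exactly. Put
$$S=\phi(i)-\phi(i-v_0)-v_0,\qquad S'=\phi(i+v)-\phi(i)-v,\qquad N=S+S'.$$
The law of $(S,S')$ is within $O(q^2L)$ of $\pi_{qv_0}\otimes\pi_{qv}$, and the pair is independent of the flips. The known position $E=\phi(i-v_0)+v_0+v$ equals $\phi(i+v)-N$, and $|S|,|N|\le D$. There are three cases, determined by $z$ and $z'$ alone.

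1. *$z'$ has no near-copy of $w$ at $v+k$ for any $|k|\le2D$.* Observe whether some window starting within $D$ of $E$ is within distance $p\ell+\delta\Delta/5$ of $w$. By Lemma 4.3, the answer is yes under $z$ and no under $z'$. These ideal laws have affinity 0.

2. *$z'$ has a near-copy at $v+k$ with $0<|k|\le2D$.* Locate $w$ by searching within $3D$ of $E$, and observe its offset from $E$. This is $N$ under $z$ and $N+k$ under $z'$. By Lemma 2.1, the ideal laws have affinity at most $B(\lambda)$. By the definition of $s$, we have $B(\lambda)\le\rho e^{s\lambda}$.

3. *$z'$ has a near-copy at $v$.* The same search returns $N$ under both hypotheses. For $|j|\le2D$, the trace bit $Y_j$ at position $\phi(i-v_0)+v_0+j$ is a noisy copy of $t_{i+j-S}$.

   Define $x,x'$ from the two hypotheses for $(t_{i+j})_j$, written with symbols $\pm1$, as follows. If $z$ and $z'$ differ at some $0<d\le2D$, let $x,x'$ follow the hypotheses for $|j|\le3D$. Otherwise let them follow the hypotheses for $|j|\le2D$, and put $d=1$. Set all other entries to $+1$. Since $|S|\le D$, the observation $(N,Y_{-1},Y_0,Y_1,Y_d)$ reads none of these artificial entries. Its ideal laws are those of Lemma 4.1.

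In each case we have known ideal laws $P,Q$ with $A(P,Q)\le\min\{\rho e^{s\lambda},\rho^\gamma\}$. For large $n$, the actual law is within $\eta=D^{-1/2}$ of $P$ if $z$ is true, and within $\eta$ of $Q$ if $z'$ is true. Let
$$f=\sqrt{\frac{Q+\eta P}{P+\eta Q}},$$
with $f=1$ outside both supports. Then $\sqrt\eta\le f\le1/\sqrt\eta$, and
$$\mathbb E_Pf\le\sum\sqrt{P(Q+\eta P)}\le A(P,Q)+\sqrt\eta.$$
So the actual mean of $f$ under $z$ is at most $A(P,Q)+2\sqrt\eta$. The same bound holds for $1/f$ under $z'$.

Select $z$ if the product of $f$ over the $m$ traces is less than 1, and select $z'$ otherwise. The traces are independent given $t$, so Markov's inequality completes the proof. ∎

To decide $t_i$, the algorithm compares every pair of continuations with different first bits. Pairs with $\lambda>1$ are decided arbitrarily. It outputs the first bit of a continuation that wins all its comparisons. If there is none, or if $v_0>2L$, it outputs 0. When the true continuation wins all its comparisons, the output is correct.

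Take $m=\lceil(1+\epsilon)(\ln n)/I\rceil$. Fix a value of $v_0$ and a pair of continuations with smaller span $v$, and write $\xi=(v_0+v)/L$. Then $\lambda\le c^*\xi$, so
$$\rho e^{s\lambda}\le\rho^{1-\xi}.$$
Consider the event that $t$ is typical, $v_0$ has this value, and one member of the pair is true but loses. If $\lambda\le1$, then by (F3) and Lemma 4.4 this event has probability at most
$$n^{-\xi-(1+\epsilon)\max\{1-\xi,\gamma\}+o(1)}\le n^{-1-\epsilon\gamma+o(1)}.$$
If $\lambda>1$, then $\xi>1/c^*$, and (F3) alone gives $n^{-1/c^*+o(1)}$. Recall that $c^*<1$.

By (F1), summing over all values of $v_0$ and all pairs costs a factor $n^{o(1)}$. Adding the failure probability in (F2), we find that $t$ is typical and the first mistake occurs at $i$ with probability at most $n^{-1-\Omega(1)}$. The sum over $i$ is $o(1)$.

Each step examines $n^{1+o(1)}$ placements in expectation and $n^{o(1)}$ pairs, and $f$ need only be computed to relative accuracy $o(1)$. The running time is therefore polynomial. This establishes the upper bound.

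*Theorem 4.1:* Fix $p\in(0,1/2)$ and $\epsilon>0$. If $q\le c^*(p)/L$, a polynomial-time algorithm reconstructs a uniformly random $t$ from $\lceil(1+\epsilon)(\ln n)/I\rceil$ traces with probability $1-o(1)$.

By Markov's inequality, the algorithm succeeds with high probability on each of a $1-o(1)$ fraction of strings.

## V. BEYOND THE CRITICAL RATE

If $q$ is above the critical rate, the receiver can add flips until it no longer is. This appears wasteful, but over a substantial range of rates it is optimal.

Let $q=c/L$ with $0<c\le3/4$. Put $I'=\min\{I,1/\kappa(c)\}$, $\rho'=e^{-I'}$ and $u'=1/\rho'-1$. Let $p'\in[p,1/2)$ be the flip probability corresponding to $\rho'$. Flipping every received bit independently with a suitable probability gives traces of the channel with parameters $(p',q)$, because inserted bits stay uniform.

We claim that $c\le c^*(p')$, that is, $\max\{u',\sigma(\rho')\}\le I'/c$. Since $I'\le1/\kappa(c)$, we have $\ln(1/B(\lambda))\ge I'(1-\lambda/c)$ for every $\lambda>0$. This says exactly that $\sigma(\rho')\le I'/c$. It remains to bound $u'$.

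- If $\rho'\le0.6$, then $u'\le\sigma(\rho')$ by Lemma 2.1.
- If $\rho'\ge0.6$, then $I'/u'=I'/(e^{I'}-1)\ge\frac32\ln\frac53>\frac34\ge c$.

So Theorem 4.1 applies with $p'$ in place of $p$. Cases 1 and 2 of Theorem 3.1 supply the matching lower bound, and we obtain the following.

*Theorem 5.1:* Fix $p\in(0,1/2)$, $\epsilon\in(0,1)$ and $0<c\le3/4$. Let $q=c/L$ and $m^*=\max\{1/I,\kappa(c)\}\ln n$. From $\lceil(1+\epsilon)m^*\rceil$ traces, a uniformly random $t$ can be reconstructed in polynomial time with probability $1-o(1)$. From at most $(1-\epsilon)m^*$ traces, every algorithm succeeds with probability $o(1)$.

When $c^*(p)<c\le3/4$, case 3 of Theorem 3.1 forces $m^*=\kappa(c)\ln n$. The optimal number of traces is then independent of $p$ to first order.

## VI. CONCLUSION AND FUTURE WORK

For a random string with constant flip noise and a vanishing indel rate, insertions and deletions leave the leading term of the trace complexity unchanged up to the rate $c^*(p)/\log_2n$, and this constant cannot be increased. The limit is set by a single long run or by two adjacent ones, depending on $p$.

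We have not determined the optimal number of traces when $c$ exceeds both $c^*(p)$ and $3/4$. Other substrings may become the hardest there. The case $p=0$, unequal insertion and deletion rates, and the lower-order terms below the critical rate also remain to be worked out.
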